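\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{R\'enyi capacities of Gaussian channels with arbitrary input sets, and the best constant in Dudley's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Augustin--Csisz\'ar mutual information of a finitely supported input in $\R^d$, observed in standard Gaussian noise, is compared with Shannon's. For every order $\alpha\in(1,\infty]$ it is at most the average of Shannon's mutual information over the noise levels between $1/\alpha$ and $1$, and at least half of that average. The upper bound is asymptotically attained, at all orders simultaneously, by products of orthogonal signal sets. Together with a simpler estimate for orders below one, this determines the R\'enyi capacity of any input set from its metric geometry within a factor of $6$, uniformly in the dimension and the order. The main tool is a comparison of conditional R\'enyi entropies. It also shows that the best constant in the upper bounds of Dudley and Fernique for Gaussian processes is $2\sqrt2$.
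\end{abstract}

\section{Introduction}

R\'enyi capacities connect several classical measures of the size of a family of distributions. Order one gives Shannon's capacity, which is also the minimax redundancy of universal coding. Order infinity gives the minimax regret. The other orders govern error exponents below and above capacity. There are competing definitions of R\'enyi mutual information, but they largely lead to the same capacity. Csisz\'ar \cite{Csi95} and Nakibo\u{g}lu \cite{Nak1,Nak2} identified the Sibson and Augustin capacities with the R\'enyi radius, and Aishwarya and Madiman \cite{AM} added the Lapidoth--Pfister capacity for $\alpha\ge1$ on abstract alphabets.

These identities relate capacities of the same order. They do not say how the common value depends on the order or on the input alphabet. We study this question for the channel $x\mapsto x+Z$, where $Z$ is a standard Gaussian vector and $x$ ranges over an arbitrary set $S\subset\R^d$. The capacity of order $\alpha>1$ can then be anywhere between $1$ and $\alpha$ times Shannon's, so the difficulty is to find estimates that are uniform in $\alpha$.

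Our main result, Theorem~\ref{thm:main}, implies that the Augustin--Csisz\'ar information $K_\alpha$ of any finitely supported input $X$ satisfies
\begin{equation}\label{eq:intro}
\frac{\alpha}{2\alpha-1}\,\Lambda_\alpha\le K_\alpha\le\Lambda_\alpha,
\qquad
\Lambda_\alpha=\frac{1}{1-1/\alpha}\int_{1/\alpha}^1 I(X;X+\sigma Z)\dd\sigma ,
\end{equation}
for $1<\alpha\le\infty$. Raising the order thus has nearly the same effect as lowering the noise to a uniformly random level. We deduce a formula for the R\'enyi capacity of $S$ in terms of majorizing measures, accurate within a factor of $6$ at every order. The same argument gives
\[
\E\sup_{t\in T}G_t\le 2\sqrt2\int_0^\infty\sqrt{\log N(r)}\dd r
\]
for every centered Gaussian process with covering numbers $N(r)$, and we show that $2\sqrt2$ cannot be lowered. The inequality is Dudley's \cite{Dud}, and classical chaining gives it with the constant $4\sqrt2$ \cite{Lif}.

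The closest earlier work is that of Mourtada \cite{Mou}, who characterized the capacities of orders $1$ and $\infty$ of an arbitrary input set up to numerical constants. At order one this goes back to Haussler and Opper \cite{HO}, and at order infinity the metric description rests on Talagrand's majorizing measure theorem \cite{Tal}. Liu \cite{Liu1,Liu2} has shown that rate-distortion integrals describe, up to universal constants, the largest correlation of a given distribution with a Gaussian vector, with or without an information constraint. Zadik \cite{Zad} proved the majorizing measure theorem by bounding the Gaussian width below by half of an integrated minimum mean square error. Our lower bound extends that idea to finite orders. Milanian, Dytso and Cardone \cite{MDC} study analytic properties of Sibson's information in Gaussian noise.

The upper bound in \eqref{eq:intro} is proved without chaining, which is why no constant is lost. Its starting point is the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{AL}, by which contracting the input of a Gaussian channel cannot increase the mutual information. We use a version in which the contraction depends on the past output, and apply it to the tilted channel that attains $K_\alpha$.

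Section~\ref{sec:def} contains definitions and standard estimates. Section~\ref{sec:comp} proves the comparison of conditional R\'enyi entropies. In Section~\ref{sec:main} we prove \eqref{eq:intro}, treat orders below one, and examine sharpness. Capacities are the subject of Section~\ref{sec:cap}, and Gaussian processes of Section~\ref{sec:sup}.

\section{Definitions and basic estimates}\label{sec:def}

Let $\gamma$ be the standard Gaussian density on $\R^d$, and let $Z$ have density $\gamma$. Write $W_x$ for the law of $x+Z$ and $w_x$ for its density. Throughout, an input distribution is a finitely supported probability measure $P=\sum_i p_i\delta_{x_i}$, with distinct $x_i$ and $p_i>0$, and $X\sim P$ is independent of $Z$. Logarithms are natural, $H(P)$ is Shannon entropy, and $D_\alpha$ is R\'enyi divergence \cite{EH}, with $D=D_1$. Recall that $D_\alpha(W_x\Vert W_u)=\alpha|x-u|^2/2$.

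\begin{Definition}
For $\alpha\in(0,\infty]$ and a nonempty set $S\subset\R^d$, let
\[
K_\alpha(P)=\inf_Q\sum_i p_iD_\alpha(W_{x_i}\Vert Q),\qquad \C_\alpha(S)=\sup_P K_\alpha(P),
\]
where $Q$ ranges over probability measures on $\R^d$ and $P$ over input distributions on $S$.
\end{Definition}

By \cite{Nak1,Nak2}, $\C_\alpha(S)$ is also the Sibson capacity and the R\'enyi radius of $\{W_x:x\in S\}$. We shall compare $K_\alpha$ with the following quantity.

\begin{Definition}
Let $\nu_\alpha$ be the uniform distribution on $(1/\alpha,1]$ if $1<\alpha\le\infty$, and the point mass at $\alpha^{-1/2}$ if $0<\alpha\le1$. The averaged mutual information of order $\alpha$ is
\[
\Lambda_\alpha(P)=\int I(X;X+\sigma Z)\dd\nu_\alpha(\sigma).
\]
\end{Definition}

For $s\ge0$ put
\[
Y_s=sX+Z,\qquad \I(s)=I(X;Y_s),\qquad m(s)=\E\big|X-\E[X\vert Y_s]\big|^2 .
\]
The function $m$ is continuous and nonincreasing, and the I-MMSE identity \cite{GSV} states that $\I'(s)=s\,m(s)$. Hence $\I(s)/s^2$ is nonincreasing and at least $m(s)/2$. Since $\int\sigma^{-2}\dd\nu_\alpha=\alpha$, it follows that
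\begin{equation}\label{eq:trivial}
\I(1)\le\Lambda_\alpha(P)\le\alpha\,\I(1),\qquad 1<\alpha<\infty .
\end{equation}
In the same range, the substitution $s=1/\sigma$ and an integration by parts give
\begin{equation}\label{eq:parts}
\Big(1-\frac1\alpha\Big)\big(\Lambda_\alpha(P)-\I(1)\big)=\int_1^\alpha\Big(1-\frac s\alpha\Big)m(s)\dd s .
\end{equation}

The geometry of the input will enter through the function
\[
\ell_\mu(x,\sigma)=-\log\int e^{-|x-u|^2/2\sigma^2}\dd\mu(u),
\]
where $\mu$ is a probability measure on $\R^d$. Estimates of the following kind are well known (see \cite{HO}).

\begin{Lemma}\label{lem:ell}
For every $\mu$, $\sigma>0$ and $0<\alpha\le1$,
\begin{equation}\label{eq:ellup}
K_\alpha(P)\le\E\,\ell_\mu(X,\alpha^{-1/2}),\qquad I(X;X+\sigma Z)\le\E\,\ell_\mu(X,\sigma).
\end{equation}
In the other direction,
\begin{equation}\label{eq:elldown}
\E\,\ell_P(X,\sigma)\le3\,I(X;X+\sigma Z),\qquad
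\inf_\mu\E\,\ell_\mu(X,\sigma)\le\frac e{e-1}\,I(X;X+\sigma Z).
\end{equation}
\end{Lemma}

\begin{proof}
For $Q$ with density $q$, the number $e^{-D_\alpha(W_x\Vert Q)}$ is the $L^{1-\alpha}(W_x)$ mean of $q/w_x$, understood as the geometric mean if $\alpha=1$. It is therefore concave in $q$. Taking $q=\int w_u\dd\mu(u)$ gives the first inequality in \eqref{eq:ellup}. The second is the case $\alpha=1$, rescaled.

If $U$ has law $\mu$ and is jointly distributed with $X$, the Gibbs variational principle gives
\[
\E\,\ell_\mu(X,\sigma)\le I(X;U)+\E|X-U|^2/2\sigma^2 .
\]
Take $s=1/\sigma$ and draw $U$ from the posterior of $X$ given $Y_s$. Then $\mu=P$, and the right side is at most $\I(s)+s^2m(s)\le3\I(s)$.

Next take $U=\E[X\vert Y_{\sqrt\tau}]$, and put $g(\tau)=\I(\sqrt\tau)$. The infimum $c$ in \eqref{eq:elldown} satisfies $c\le g(\tau)+\sigma^{-2}g'(\tau)$ for every $\tau>0$. Multiplying by $\sigma^2e^{\sigma^2\tau}$ and integrating over $(0,\sigma^{-2})$ yields $(e-1)c\le e\,g(\sigma^{-2})$.
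\end{proof}

\section{A comparison of conditional R\'enyi entropies}\label{sec:comp}

Suppose that $Y$ has density $v_i$ given $X=x_i$. With counting measure as the reference for $X$, Arimoto's conditional R\'enyi entropy \cite{Ari,AM} is
\[
h_\beta(X\vert Y)=\frac\beta{1-\beta}\log\int\Big(\sum_i\big(p_iv_i(y)\big)^\beta\Big)^{1/\beta}\dd y ,
\]
and $h_1(X\vert Y)$ is Shannon's conditional entropy. The Gaussian channel is the exponential family generated by $\gamma$. We show that making the generating measure more log-concave can only increase the uncertainty about the input.

\begin{Theorem}\label{thm:comp}
Let $\varphi:\R^d\to\R$ be convex and Lipschitz, and suppose that
\[
v_i(y)=\gamma(y)\exp\big(\ip{x_i}{y}-\varphi(y)-c_i\big),
\]
where the $c_i$ are normalizing constants. Then $h_\beta(X\vert Y)\ge h_\beta(X\vert X+Z)$ for every $\beta\in(0,\infty)$. In particular, $I(X;Y)\le I(X;X+Z)$.
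\end{Theorem}

The proof represents $v_i$ by its F\"ollmer drift \cite{Fol} and then interpolates as in Kahane's convexity inequality \cite{Kah}. The drift plays the role of the contraction in \cite{AL}.

\begin{proof}
For $0\le t\le1$ put
\[
f_x(t,y)=\E\exp\big(\ip{x}{y+\sqrt{1-t}\,Z}-\varphi(y+\sqrt{1-t}\,Z)\big),
\]
and for $t<1$ let $u_x(t,y)=\nabla_y\log f_x(t,y)$. This field is continuous and bounded in norm by $|x|+\mathrm{Lip}(\varphi)$. It equals $(\E\xi-y)/(1-t)$, where $\xi$ has density proportional to
\[
z\mapsto\exp\Big(-\frac{|z-y|^2}{2(1-t)}+\ip xz-\varphi(z)\Big).
\]
Its Jacobian with respect to $x$ is therefore $\mathrm{Cov}(\xi)/(1-t)$. By the Brascamp--Lieb variance inequality \cite{BL}, a density $e^{-F}$ with $F-|\cdot|^2/2v$ convex has covariance at most $v$ times the identity. Hence
\begin{equation}\label{eq:contract}
|u_{x_i}(t,y)-u_{x_j}(t,y)|\le|x_i-x_j| .
\end{equation}

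For a vector $a$ with positive entries define
\[
\mathcal H(a)=\frac{\Vert a\Vert_\beta}{1-\beta}\quad(\beta\ne1),\qquad
\mathcal H(a)=\sum_ia_i\log\frac{\Vert a\Vert_1}{a_i}\quad(\beta=1).
\]
This function is homogeneous of degree one, and $\int\mathcal H((p_iv_i(y))_i)\dd y$ is a strictly increasing function of $h_\beta(X\vert Y)$. With $\pi_i=a_i^\beta/\Vert a\Vert_\beta^\beta$, differentiation gives $a_ia_j\partial_{ij}\mathcal H=\Vert a\Vert_\beta(\pi_i\pi_j-\delta_{ij}\pi_i)$ in both cases. Thus, for any vectors $u_i$,
\begin{equation}\label{eq:hess}
\frac12\sum_{i,j}a_ia_j\,\partial_{ij}\mathcal H(a)\,\ip{u_i}{u_j}
=-\frac14\Vert a\Vert_\beta\sum_{i,j}\pi_i\pi_j|u_i-u_j|^2 .
\end{equation}

Let $B,B'$ be independent standard Brownian motions in $\R^d$, and set
\[
L_i(t)=e^{-c_i}f_{x_i}(t,B_t),\qquad M_i(r)=\exp\big(\ip{x_i}{B'_r}-r|x_i|^2/2\big).
\]
These martingales start at $1$ and satisfy $\mathrm dL_i=L_i\ip{u_{x_i}(t,B_t)}{\mathrm dB_t}$ and $\mathrm dM_i=M_i\ip{x_i}{\mathrm dB'_r}$. As the integrands $u_{x_i}$ and $x_i$ are bounded, $L_i$ and $M_i$ have bounded moments of every order. Put
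\[
a_i(t,r)=p_iL_i(t)M_i(r),\qquad\Theta(t,r)=\E\,\mathcal H\big(a(t,r)\big).
\]
Apply It\^o's formula in each variable separately. The stochastic integrals have mean zero, because $|a_i\partial_i\mathcal H|$ is at most a constant times $\Vert a\Vert_1$. By \eqref{eq:hess},
\begin{align*}
\partial_t\Theta&=-\frac14\,\E\Big[\Vert a\Vert_\beta\sum_{i,j}\pi_i\pi_j\,|u_{x_i}(t,B_t)-u_{x_j}(t,B_t)|^2\Big],\\
\partial_r\Theta&=-\frac14\,\E\Big[\Vert a\Vert_\beta\sum_{i,j}\pi_i\pi_j\,|x_i-x_j|^2\Big].
\end{align*}
The moment bounds show that $\Theta$ is continuous on $[0,1]^2$ and that both derivatives are continuous for $t<1$. By \eqref{eq:contract}, $t\mapsto\Theta(t,1-t)$ is nondecreasing. Homogeneity of $\mathcal H$ now gives
\[
\int\mathcal H\big((p_iv_i(y))_i\big)\dd y=\Theta(1,0)\ge\Theta(0,1)=\int\mathcal H\big((p_iw_{x_i}(y))_i\big)\dd y ,
\]
which is the assertion.
\end{proof}

\section{Relation to Shannon's mutual information}\label{sec:main}

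\subsection{Orders above one}

\begin{Theorem}\label{thm:main}
For every finitely supported $P$ on $\R^d$ and every $\alpha\in(1,\infty]$,
\begin{equation}\label{eq:main}
\frac{\alpha-1}{2\alpha-1}\big(\Lambda_\alpha(P)-\I(1)\big)\;\le\;K_\alpha(P)-\I(1)\;\le\;\Lambda_\alpha(P)-\I(1).
\end{equation}
Consequently $\frac{\alpha}{2\alpha-1}\Lambda_\alpha(P)\le K_\alpha(P)\le\Lambda_\alpha(P)$. At $\alpha=\infty$ both fractions are read as $1/2$.
\end{Theorem}

We need two lemmas. For a channel $V$ from the support of $P$ to $\R^d$, let $I(P,V)$ be its mutual information and $D(V\Vert W\vert P)=\sum_ip_iD(V_i\Vert W_{x_i})$. For $0<\sigma\le1$ define
\begin{equation}\label{eq:F}
F(\sigma)=\sup_V\big\{(1-\sigma)I(P,V)-D(V\Vert W\vert P)\big\}.
\end{equation}
The connection between $F$ and $K_\alpha$ is known \cite{Nak2}. We include a proof because the form of the maximizer matters.

\begin{Lemma}\label{lem:aug}
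Let $1<\alpha<\infty$ and $\sigma=1/\alpha$. Then $F(\sigma)=(1-\sigma)K_\alpha(P)$, and the supremum is attained by a channel $V^\sigma$ with densities
\[
v_i(y)\propto\gamma(y)\exp\big(\ip{\alpha x_i}{y}-\varphi(y)\big)
\]
for a convex Lipschitz function $\varphi$. Moreover $K_\infty(P)\le(1-\sigma)K_\alpha(P)+\sigma H(P)$.
\end{Lemma}

\begin{proof}
Write $w_i=w_{x_i}$. The smooth function
\[
b\mapsto\log\int\Big(\sum_ie^{b_i}w_i^\alpha\Big)^{\sigma}\dd y-\sigma\sum_ip_ib_i
\]
is unchanged by adding a constant to all the $b_i$, and is at least $\sigma(\max_ib_i-\sum_ip_ib_i)$. It therefore has a minimizer $b$. Let $q$ be the probability density proportional to $(\sum_ie^{b_i}w_i^\alpha)^\sigma$. Stationarity says that
\[
v_i=\frac q{p_i}\cdot\frac{e^{b_i}w_i^\alpha}{\sum_je^{b_j}w_j^\alpha}
\]
integrates to one. Clearly $\sum_ip_iv_i=q$ and $v_i\propto w_i^\alpha q^{1-\alpha}$.

For any $Q$ and any $V$ with $D(V\Vert W\vert P)<\infty$, we have $I(P,V)\le\sum_ip_iD(V_i\Vert Q)$, and Jensen's inequality gives
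\[
(1-\sigma)D(V_i\Vert Q)-D(V_i\Vert W_{x_i})\le(1-\sigma)D_\alpha(W_{x_i}\Vert Q).
\]
Both are equalities for the densities $v_i$ and $q$. This proves the formula for $F(\sigma)$, and shows that $(v_i)$ and $q$ are optimal.

Next, $q=\gamma e^\psi$, where $\psi$ is a positive multiple of the logarithm of a finite sum of exponentials of affine functions. So $\psi$ is convex and Lipschitz, and we take $\varphi=(\alpha-1)\psi$. Finally, $p_iv_i\le q$ means that $(w_i/q)^\alpha\le p_i^{-1}e^{(\alpha-1)D_\alpha(W_{x_i}\Vert q)}$. Taking logarithms and averaging gives the bound on $K_\infty(P)$.
\end{proof}

The lower bound comes from an estimator of $X$ that is constrained to have law $P$. For $\sigma>0$ and $s\ge0$ let
\begin{equation}\label{eq:Psi}
\Psi_\sigma(s)=\sup_{X'}\Big\{\E\ip{X'}Z-\frac s2\,\E|X'-X|^2-\sigma I(X';X,Z)\Big\},
\end{equation}
where the supremum is over all couplings of $X'\sim P$ with the pair $(X,Z)$. Without the information term, functions of this type occur in the analysis of least squares \cite{Cha}, and differentiation in the signal strength is the idea used in \cite{Zad}. With that term present, we must also keep track of the conditional variance of $X'$.

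\begin{Lemma}\label{lem:ode}
For $\sigma>0$ and $0\le s_0<1/\sigma$,
\[
\Psi_\sigma(s_0)+\sigma\I(s_0)\ge\frac{1-\sigma s_0}{2-\sigma s_0}\int_{s_0}^{1/\sigma}(1-\sigma s)\,m(s)\dd s .
\]
\end{Lemma}

\begin{proof}
Put $G(s)=\Psi_\sigma(s)+\sigma\I(s)$. Since $X'$ and $X$ have the same law, the objective in \eqref{eq:Psi} equals
\[
\E\ip{X'}{Y_s}-s\,\E|X|^2-\sigma I(X';X,Z).
\]
If $X'$ is drawn from the posterior of $X$ given $Y_s$, its value is $-\sigma\I(s)$. Thus $G\ge0$.

As in Lemma~\ref{lem:aug}, the function $b\mapsto\E\log\sum_ie^{b_i+\ip{x_i}{Y_s}/\sigma}-\sum_ip_ib_i$ has a minimizer. Stationarity shows that the rule
\begin{equation}\label{eq:gibbs}
\mathbb P(X'=x_i\vert X,Z)\propto\exp\big(b_i+\ip{x_i}{Y_s}/\sigma\big)
\end{equation}
gives $X'\sim P$. By the Gibbs variational principle, this coupling attains the supremum in \eqref{eq:Psi}. For it, write
\[
A=\E\ip{X'}Z,\qquad R=\E|X'-X|^2,\qquad J=I(X';X,Z)=I(X';Y_s).
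\]
The function $\Psi_\sigma$ is a supremum of affine functions with bounded slopes. So it is Lipschitz, and $\Psi_\sigma'(s)=-R/2$ wherever it is differentiable.

We make two estimates. First, the Jacobian of $y\mapsto\E[X'\vert Y_s=y]$ is $\sigma^{-1}\mathrm{Cov}(X'\vert Y_s=y)$. Gaussian integration by parts therefore gives $\sigma A=\E|X'-\E[X'\vert Y_s]|^2$. Since $X'$ and $X$ are conditionally independent given $Y_s$,
\begin{equation}\label{eq:one}
R=\E\big|\E[X'\vert Y_s]-X\big|^2+\sigma A\ge m(s)+\sigma A .
\end{equation}
Second, if $q_s$ is the density of $Y_s$, nonnegativity of relative entropy gives
\[
J\ge\E\log\frac{\gamma(Y_s-sX')}{q_s(Y_s)}=\I(s)+s\Big(A-\frac s2R\Big).
\]
Writing $t=\sigma s$, we obtain
\begin{equation}\label{eq:two}
G(s)=A-\frac s2R-\sigma\big(J-\I(s)\big)\le(1-t)\Big(A-\frac s2R\Big).
\end{equation}

For $t<1$, eliminating $A$ between \eqref{eq:one} and \eqref{eq:two} yields
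\[
\Big(1-\frac t2\Big)R\ge m(s)+\frac{\sigma G(s)}{1-t}.
\]
Hence, for almost every $s<1/\sigma$,
\[
-G'(s)=\frac R2-t\,m(s)\ge\frac{(1-t)^2}{2-t}\,m(s)+\frac{\sigma G(s)}{(1-t)(2-t)} .
\]
The function $\kappa(s)=(2-t)/(1-t)$ has derivative $\sigma/(1-t)^2$, so this reads
\[
-(\kappa G)'(s)\ge(1-\sigma s)\,m(s).
\]
Integrate from $s_0$ to $s_1<1/\sigma$, use $G(s_1)\ge0$, and let $s_1\uparrow1/\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\alpha<\infty$, and put $\sigma=1/\alpha$.

The function $F$ is a supremum of affine functions with slopes in $[-H(P),0]$, and $F(1)=0$. It is therefore Lipschitz, and $F'(\lambda)=-I(P,V^\lambda)$ wherever it is differentiable. By Lemma~\ref{lem:aug}, Theorem~\ref{thm:comp} applies to $V^\lambda$ with the input points $x_i/\lambda$. It gives $I(P,V^\lambda)\le I(X;X+\lambda Z)$. Thus
\[
(1-\sigma)K_\alpha(P)=F(\sigma)=\int_\sigma^1I(P,V^\lambda)\dd\lambda\le(1-\sigma)\Lambda_\alpha(P),
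\]
which is the upper bound.

For the lower bound, take the optimal coupling in \eqref{eq:Psi} at $s=1$, and let $V$ be the conditional law of $Y_1$ given $X'$. In the notation of the last proof, $I(P,V)=J$ and
\[
I(P,V)-D(V\Vert W\vert P)=\E\log\frac{\gamma(Y_1-X')}{q_1(Y_1)}=\I(1)+A-\frac R2 .
\]
Hence $F(\sigma)\ge\I(1)+\Psi_\sigma(1)$. Lemma~\ref{lem:ode} with $s_0=1$ gives
\[
(1-\sigma)\big(K_\alpha(P)-\I(1)\big)\ge\Psi_\sigma(1)+\sigma\I(1)\ge\frac{1-\sigma}{2-\sigma}\int_1^\alpha(1-\sigma s)\,m(s)\dd s .
\]
By \eqref{eq:parts}, this is the lower bound in \eqref{eq:main}. Combining it with \eqref{eq:trivial},
\[
K_\alpha(P)\ge\frac{\alpha\I(1)+(\alpha-1)\Lambda_\alpha(P)}{2\alpha-1}\ge\frac\alpha{2\alpha-1}\Lambda_\alpha(P).
\]

Finally, $K_\alpha(P)\le K_\infty(P)$, so Lemma~\ref{lem:aug} shows that $K_\alpha(P)\to K_\infty(P)$ as $\alpha\to\infty$. Also $\Lambda_\alpha(P)\to\Lambda_\infty(P)$, because mutual information is bounded by $H(P)$. The case $\alpha=\infty$ follows.
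\end{proof}

\subsection{Orders below one}

Below order one a single noise level suffices, and standard tools give the comparison.

\begin{Proposition}\label{prop:low}
For finitely supported $P$ and $0<\alpha<1$,
\[
\Lambda_\alpha(P)\le K_\alpha(P)\le\frac e{e-1}\,\Lambda_\alpha(P).
\]
\end{Proposition}

\begin{proof}
The upper bound is contained in Lemma~\ref{lem:ell}. For the lower bound, put $Tf(y)=\E f(\sqrt\alpha\,y+\sqrt{1-\alpha}\,Z)$. Borell's reverse hypercontractive inequality \cite{Bor} states that, for $f\ge0$,
\[
\E\log Tf(Z)\ge\frac1{1-\alpha}\log\E f(Z)^{1-\alpha}.
\]
Given $Q$, let $Q'$ be the law of $\sqrt\alpha\,U+\sqrt{1-\alpha}\,Z$, where $U\sim Q$ is independent of $Z$. Fix $x$, and let $f\gamma$ be the density of the absolutely continuous part of the law of $U-x$. The translate of $Q'$ by $-\sqrt\alpha\,x$ has density at least $(Tf)\gamma$. Therefore
\[
D(W_{\sqrt\alpha x}\Vert Q')\le-\E\log Tf(Z)\le D_\alpha(W_x\Vert Q).
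\]
The average of the left side over $x\sim P$ is at least $\I(\sqrt\alpha)=\Lambda_\alpha(P)$.
\end{proof}

\subsection{Sharpness}

The function $\tau\mapsto\I(\sqrt\tau)$ is concave, nondecreasing and bounded. The first part of the next proposition shows that every piecewise linear profile of this kind is a scaling limit of inputs for which $K_\alpha$ and $\Lambda_\alpha$ agree asymptotically.

\begin{Proposition}\label{prop:sharp}
\begin{enumerate}
\item[]
\item Fix $E_j,s_j>0$ for $1\le j\le k$. Let $P_n$ be the law of $(X_1,\dots,X_k)$, where the blocks are independent and $X_j$ is uniform on $\lceil e^{nE_js_j^2/2}\rceil$ orthogonal vectors of squared length $nE_j$. Then, as $n\to\infty$,
\[
\frac{\I(s)}n\to\frac12\sum_jE_j\min(s^2,s_j^2),\qquad
\frac{K_\alpha(P_n)}{\Lambda_\alpha(P_n)}\to1\quad\text{for every }\alpha\in(0,\infty].
\]
\item At $\alpha=\infty$, both constants $1/2$ and $1$ in \eqref{eq:main} are best possible.
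\end{enumerate}
\end{Proposition}

\begin{proof}
The information in block $j$ is at most $nE_j\min(s^2,s_j^2)/2+\log2$. Recall that the maximum of $M$ independent standard Gaussian variables is $(1+o(1))\sqrt{2\log M}$, in probability and in mean. For $s>s_j$ the block can therefore be decoded with vanishing error, and Fano's inequality matches the upper bound. Monotonicity of the block's information divided by $s^2$ extends this to $s\le s_j$. This proves the first limit, and the limit of $\Lambda_\alpha(P_n)/n$ follows by bounded convergence.

For $\alpha\le1$, choose $Q$ to be a product over the blocks, with each factor either $W_0$ or the output law of the block. This gives $K_\alpha(P_n)\le\frac n2\sum_jE_j\min(\alpha,s_j^2)+k\log2$, which matches the lower bound $\Lambda_\alpha(P_n)$.

For $1<\alpha<\infty$, let $t_j$ be the point of $[1,\alpha]$ nearest to $s_j$. Using the channel $X_j\mapsto t_jX_j+Z_j$ in \eqref{eq:F},
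\[
\liminf_n\frac{F(1/\alpha)}n\ge\sum_j\frac{E_j}2\Big[\Big(1-\frac1\alpha\Big)\min(t_j^2,s_j^2)-(t_j-1)^2\Big]
=\sum_j\frac{E_j}2\int_1^\alpha\frac{\min(s^2,s_j^2)}{s^2}\dd s .
\]
The last expression is the limit of $(1-1/\alpha)\Lambda_\alpha(P_n)/n$, so Theorem~\ref{thm:main} gives the claim. For order infinity, use $K_\infty\ge K_\alpha$ and let $\alpha\to\infty$.

Taking $k=1$ and $s_1>1$ shows that the constant $1$ in \eqref{eq:main} is optimal. For the constant $1/2$, let $P$ be uniform on a grid in $[0,L]\subset\R$, and put $c=\log(L/\sqrt{2\pi e})$. As $L\to\infty$,
\[
K_\infty(P)\le\log\int\sup_{x\in[0,L]}w_x(y)\dd y=\log\Big(1+\frac L{\sqrt{2\pi}}\Big)=c+\frac12+o(1).
\]
For $U$ uniform on $[0,L]$ we have $I(U;U+\sigma Z)\ge c+\log(1/\sigma)$, since adding noise increases differential entropy. By lower semicontinuity of mutual information and Fatou's lemma, sufficiently fine grids satisfy $\I(1)\ge c-o(1)$ and $\Lambda_\infty(P)\ge c+1-o(1)$. But $\I(1)+\Lambda_\infty(P)\le2K_\infty(P)$ by \eqref{eq:main}, so all three bounds are asymptotic equalities. Thus $K_\infty(P)-\I(1)\to1/2$ and $\Lambda_\infty(P)-\I(1)\to1$.
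\end{proof}

\section{Input sets and capacities}\label{sec:cap}

Taking suprema over $P$ in Theorem~\ref{thm:main} and Proposition~\ref{prop:low} relates the capacities of all orders to Shannon's quantities.

\begin{Corollary}\label{cor:cap}
Let $S\subset\R^d$ be nonempty. For $1<\alpha\le\infty$,
\[
\frac\alpha{2\alpha-1}\sup_P\Lambda_\alpha(P)\le\C_\alpha(S)\le\sup_P\Lambda_\alpha(P)\le\int\C_1(S/\sigma)\dd\nu_\alpha(\sigma).
\]
For $0<\alpha<1$, we have $\C_1(\sqrt\alpha\,S)\le\C_\alpha(S)\le\frac e{e-1}\,\C_1(\sqrt\alpha\,S)$.
\end{Corollary}

We can now replace mutual information by a functional that involves only distances.

\begin{Definition}
The majorizing measure functional of order $\alpha\in(0,\infty]$ is
\[
\mathcal M_\alpha(S)=\inf_\mu\,\sup_{x\in S}\int\ell_\mu(x,\sigma)\dd\nu_\alpha(\sigma),
\]
where $\mu$ ranges over probability measures on $\R^d$.
\end{Definition}

\begin{Theorem}\label{thm:mm}
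For every $d$, every nonempty $S\subset\R^d$ and every $\alpha\in(0,\infty]$,
\[
\tfrac16\,\mathcal M_\alpha(S)\le\C_\alpha(S)\le\mathcal M_\alpha(S).
\]
\end{Theorem}

\begin{proof}
Write $g_x(\mu)=\int\ell_\mu(x,\sigma)\dd\nu_\alpha(\sigma)$. By \eqref{eq:ellup}, together with Theorem~\ref{thm:main} if $\alpha>1$, we have $K_\alpha(P)\le\E\,g_X(\mu)$. This proves the upper bound.

For the lower bound we may suppose that $c=6\,\C_\alpha(S)$ is finite. Then $S$ is bounded, since an unbounded set contains arbitrarily many points at arbitrarily large mutual distances. By \eqref{eq:elldown}, every input distribution on $S$ satisfies
\begin{equation}\label{eq:self}
\E\,g_X(P)\le3\Lambda_\alpha(P)\le6K_\alpha(P)\le c .
\end{equation}
The probability measures on the closure of $S$ form a weakly compact set. On it, each $g_x$ is convex, and is lower semicontinuous by Fatou's lemma. It therefore suffices to find, for each finite $S_0\subset S$ and each $\epsilon>0$, such a measure with $g_x(\mu)\le c+\epsilon$ for all $x\in S_0$.

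Consider the set of $z\in\R^{S_0}$ that dominate $(g_x(\mu))_{x\in S_0}$ for some $\mu$. It is convex and nonempty. If the required measure did not exist, this set could be separated from $(-\infty,c+\epsilon)^{S_0}$. There would then be a distribution $P$ on $S_0$ with $\E\,z_X\ge c+\epsilon$ for all $z$ in the set. Take $\mu=(1-\eta)P+\eta\,\mathrm{Unif}(S_0)$. All the $g_x(\mu)$ with $x\in S_0$ are finite, and $g_x(\mu)\le g_x(P)-\log(1-\eta)$. For small $\eta$ this contradicts \eqref{eq:self}.
\end{proof}

\begin{Remark}
Talagrand's theorem is not used in the proof. For $\alpha>1$ the order acts as a cutoff, in that only the scales $\sigma>1/\alpha$ contribute to $\mathcal M_\alpha(S)$.
\end{Remark}

The Lapidoth--Pfister capacity of order below $1/2$ was left untreated in \cite{AM}. For our channels it follows a different law from the R\'enyi radius. By the formula in \cite[Section 5]{AM}, the Lapidoth--Pfister information of order $\alpha<1$ is given by
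\[
\rho J_\alpha(P)=-\log\sup_Q\E\,e^{-\rho D_\alpha(W_X\Vert Q)},\qquad\rho=\frac{1-\alpha}\alpha .
\]
Let $\C_{J,\alpha}(S)$ be the supremum of $J_\alpha(P)$ over input distributions on $S$.

\begin{Proposition}
For $0<\alpha\le1/2$ and nonempty $S\subset\R^d$,
\[
\frac12\,\C_1(S)\le\frac{1-\alpha}\alpha\,\C_{J,\alpha}(S)\le\frac e{e-1}\,\C_1(S).
\]
\end{Proposition}

\begin{proof}
Take $Q=W_u$ and average over $u\sim\mu$. Since $\rho\alpha\le1$, Jensen's inequality gives $\rho J_\alpha(P)\le\E\,\ell_\mu(X,1)$. The upper bound follows from \eqref{eq:elldown}.

For the lower bound, $\rho D_\alpha(W_x\Vert Q)=D_{1-\alpha}(Q\Vert W_x)\ge D_{1/2}(W_x\Vert Q)$. So $e^{-\rho J_\alpha(P)}$ is at most the largest eigenvalue of $\sum_ip_i\,\psi_{x_i}\otimes\psi_{x_i}$, where $\psi_x=\sqrt{w_x}\in L^2(\R^d)$. Let $S_0\subset S$ be finite. By the minimax theorem, the minimum of this eigenvalue over $P$ on $S_0$ equals $\min_{x\in S_0}\sum_k\tau_k\ip{f_k}{\psi_x}^2$, for some orthonormal functions $f_k$ and probability weights $\tau_k$. With $q=\sum_k\tau_kf_k^2$, Minkowski's inequality bounds this by
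\[
\min_{x\in S_0}\Big(\int\sqrt{w_xq}\Big)^2\le e^{-\C_{1/2}(S_0)} .
\]
Hence $\rho\,\C_{J,\alpha}(S)\ge\C_{1/2}(S)\ge\C_1(S/\sqrt2)\ge\C_1(S)/2$.
\end{proof}

\section{Suprema of Gaussian processes}\label{sec:sup}

At $s=0$ the function in \eqref{eq:Psi} is the value of an entropic transport problem:
\[
\Psi_\sigma(0)=\sup\big\{\E\ip{X'}Z-\sigma I(X';Z)\big\},
\]
over couplings of $X'\sim P$ with $Z$. The proof of Theorem~\ref{thm:main} applies to it as well.

\begin{Theorem}\label{thm:width}
For every finitely supported $P$ and every $\sigma>0$,
\begin{equation}\label{eq:eot}
\frac12\int_\sigma^\infty I(X;X+\lambda Z)\dd\lambda\le\Psi_\sigma(0)\le\int_\sigma^\infty I(X;X+\lambda Z)\dd\lambda .
\end{equation}
Consequently, for every finite $S\subset\R^d$,
\begin{equation}\label{eq:width}
\frac12\sup_P\int_0^\infty I(X;X+\lambda Z)\dd\lambda\le\E\max_{x\in S}\ip xZ\le\sup_P\int_0^\infty I(X;X+\lambda Z)\dd\lambda ,
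\end{equation}
where $P$ ranges over distributions on $S$.
\end{Theorem}

\begin{proof}
The integral in \eqref{eq:eot} equals $\int_0^{1/\sigma}(1-\sigma s)m(s)\dd s$. So the lower bound is Lemma~\ref{lem:ode} with $s_0=0$.

For the upper bound, $\lambda\mapsto\Psi_\lambda(0)$ is Lipschitz, and its derivative is almost everywhere $-I(X';Z)$ for the optimal coupling. By \eqref{eq:gibbs}, the density of $Z$ given $X'=x_i$ is proportional to $\gamma(z)e^{\ip{x_i/\lambda}z-\varphi(z)}$, where $\varphi(z)=\log\sum_je^{b_j+\ip{x_j}z/\lambda}$. Theorem~\ref{thm:comp} gives $I(X';Z)\le I(X;X+\lambda Z)$. The Gibbs principle also gives $0\le\Psi_\lambda(0)\le\E|X|^2/2\lambda$, so we may integrate from $\sigma$ to infinity.

Finally, $\E\max_{x\in S}\ip xZ$ is the supremum of $\E\ip{X'}Z$ over all $S$-valued $X'$, and $I(X';Z)\le\log|S|$. Letting $\sigma\downarrow0$ proves \eqref{eq:width}.
\end{proof}

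\begin{Remark}
The lower bound in \eqref{eq:width} is the one in \cite{Zad}, and estimates for $\Psi_\sigma(0)$ up to universal constants are the subject of \cite{Liu2}. We have not determined the best lower constant in \eqref{eq:eot}. It is at most $2/\pi$, as one sees by approximating a one-dimensional standard Gaussian input and letting $\sigma\downarrow0$.
\end{Remark}

Because the upper bound in \eqref{eq:width} has constant one, it identifies the best constants in two classical inequalities \cite{Dud,Fer}. Let $(G_t)_{t\in T}$ be a centered Gaussian process, with the distance $\Vert G_t-G_{t'}\Vert_{L^2}$ on $T$. Let $B(t,r)$ be the closed ball of radius $r$ about $t\in T$, and let $N(r)$ be the least number of such balls that cover $T$. As usual, $\E\sup_tG_t$ means the supremum of the expected maxima over finite subsets of $T$.

\begin{Theorem}\label{thm:dudley}
For every centered Gaussian process and every Borel probability measure $\mu$ on $T$,
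\begin{align*}
\E\sup_{t\in T}G_t&\le2\sqrt2\int_0^\infty\sqrt{\log N(r)}\dd r,\\
\E\sup_{t\in T}G_t&\le2\sqrt2\,\sup_{t\in T}\int_0^\infty\sqrt{\log\frac1{\mu(B(t,r))}}\dd r .
\end{align*}
In neither inequality can $2\sqrt2$ be replaced by a smaller universal constant, even for finite $T$.
\end{Theorem}

\begin{proof}
We first note that every nonincreasing $h:(0,\infty)\to[0,\infty]$ satisfies
\begin{equation}\label{eq:hardy}
\int_0^\infty\inf_{r>0}\Big(\frac{h(r)^2}2+\frac{r^2}{2\lambda^2}\Big)\dd\lambda\le2\int_0^\infty h(r)\dd r .
\end{equation}
Indeed, $\{r>0:r<\lambda h(r)\}$ is an interval with endpoints $0$ and some $r_\lambda\ge0$. Letting $r\downarrow r_\lambda$ shows that the infimum is at most
\[
\frac{r_\lambda^2}{\lambda^2}=\frac1{\lambda^2}\int_0^\infty2r\,\mathbf 1\{r<\lambda h(r)\}\dd r ,
\]
and Fubini's theorem gives \eqref{eq:hardy}.

Fix a finite $T'\subset T$, and identify the span of $\{G_t:t\in T'\}$ in $L^2$ with $\R^d$. For $t\in T$, let $x(t)$ be the orthogonal projection of $G_t$ onto this span. The map $t\mapsto x(t)$ is $1$-Lipschitz, and $(G_t)_{t\in T'}$ has the law of $(\ip{x(t)}Z)_{t\in T'}$. Let $X$ take values in $x(T')$. Applying \eqref{eq:ellup} to the image of the uniform measure on the centers of a minimal cover gives
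\[
I(X;X+\lambda Z)\le\log N(r)+\frac{r^2}{2\lambda^2}\qquad\text{for all }r>0 .
\]
The first inequality follows from \eqref{eq:width} and \eqref{eq:hardy}, with $h=\sqrt{2\log N}$. Similarly, the image $\bar\mu$ of $\mu$ satisfies
\[
\ell_{\bar\mu}(x(t),\lambda)\le\log\frac1{\mu(B(t,r))}+\frac{r^2}{2\lambda^2}.
\]
Apply \eqref{eq:hardy} for each $t\in T'$, and then use \eqref{eq:ellup} and \eqref{eq:width}. This gives the second inequality.

For optimality, fix $0<\theta<1$ and an integer $k\ge1$, and let $L\to\infty$. In mutually orthogonal subspaces choose sets $S_1,\dots,S_k$, where $S_j$ consists of
\[
M_j=\big\lceil\exp\big(L(1-\theta^2)\theta^{-2j}\big)\big\rceil
\]
orthogonal vectors of length $a_j=\theta^{j-1}\sqrt{1-\theta^2}$. Put $T_0=\{0\}$, $T_l=S_1+\dots+S_l$, $T=\bigcup_{l=0}^kT_l$ and $G_t=\ip tZ$. Maximizing over $T_k$ gives
\[
\E\sup_{t\in T}G_t\ge(1+o(1))\sum_{j=1}^ka_j\sqrt{2\log M_j}=(1+o(1))\,k\sqrt{2L}\,\frac{1-\theta^2}\theta .
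\]

Let $\mu$ be the average of the uniform measures on $T_0,\dots,T_k$. Every point of $T$ is within $\theta^l$ of $T_0\cup\dots\cup T_l$, and $\log|T_l|\le L\theta^{-2l}+O(1)$. For $r\ge\theta^l$, both $N(r)$ and $1/\mu(B(t,r))$ are therefore at most $(k+1)|T_l|$. With $l=k$ this holds for all $r>0$, and both quantities equal $1$ for $r\ge2$. Each of the two integrals is thus at most
\[
\sqrt L\Big(1+\sum_{l=1}^k(\theta^{l-1}-\theta^l)\theta^{-l}\Big)+O(1)=\sqrt L\Big(1+k\,\frac{1-\theta}\theta\Big)+O(1).
\]
Letting $L\to\infty$ and then $k\to\infty$ shows that any admissible constant is at least $\sqrt2\,(1+\theta)$. Now let $\theta\uparrow1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} G.~Aishwarya and D.~Li. The Kneser--Poulsen phenomena for entropy. \emph{Int. Math. Res. Not.}, 2025.

\bibitem{AM} G.~Aishwarya and M.~Madiman. Conditional R\'enyi entropy and the relationships between R\'enyi capacities. \emph{Entropy}, 22(5):526, 2020.

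\bibitem{Ari} S.~Arimoto. Information measures and capacity of order $\alpha$ for discrete memoryless channels. In \emph{Topics in Information Theory}, pages 41--52. North-Holland, 1977.

\bibitem{Bor} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180:225--234, 1982.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem{Cha} S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 42:2340--2381, 2014.

\bibitem{Csi95} I.~Csisz\'ar. Generalized cutoff rates and R\'enyi's information measures. \emph{IEEE Trans. Inform. Theory}, 41:26--34, 1995.

\bibitem{Dud} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.}, 1:290--330, 1967.

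\bibitem{EH} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory}, 60:3797--3820, 2014.

\bibitem{Fer} X.~Fernique. R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes. In \emph{Lecture Notes in Math.} 480, pages 1--96. Springer, 1975.

\bibitem{Fol} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, pages 156--163. Springer, 1985.

\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51:1261--1282, 2005.

\bibitem{HO} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.}, 25:2451--2492, 1997.

\bibitem{Kah} J.-P. Kahane. Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec}, 9:105--150, 1985.

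\bibitem{Lif} M.~Lifshits. \emph{Lectures on Gaussian Processes}. Springer, 2012.

\bibitem{Liu1} J.~Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.

\bibitem{Liu2} J.~Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. Preprint, 2026.

\bibitem{MDC} M.~Milanian, A.~Dytso and M.~Cardone. $\alpha$-mutual information for the Gaussian noise channel. arXiv:2604.10922, 2026.

\bibitem{Mou} J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

\bibitem{Nak1} B.~Nakibo\u{g}lu. The R\'enyi capacity and center. \emph{IEEE Trans. Inform. Theory}, 65:841--860, 2019.

\bibitem{Nak2} B.~Nakibo\u{g}lu. The Augustin capacity and center. \emph{Probl. Inf. Transm.}, 55:299--342, 2019.

\bibitem{Tal} M.~Talagrand. Regularity of Gaussian processes. \emph{Acta Math.}, 159:99--149, 1987.

\bibitem{Zad} I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint, 2026.

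\end{thebibliography}
\end{document}
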